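# Distribution-free minimax optimality of maximum likelihood over bounded norm balls of Poisson intensities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the nonparametric maximum likelihood estimator of a Poisson intensity from $n$ independent point patterns with covariates. The candidates are the nonnegative members of a uniformly bounded, convex, symmetric and pointwise separable class, such as a Hölder ball or a path-norm ball of deep networks. For every such class, we prove that the estimator is minimax under squared Hellinger loss when risks are maximized over the covariate distribution and the reference measures. The risk ratio is at most a universal constant times one plus the uniform bound. No entropy condition is required, and no logarithmic factor appears. The rate is $\inf_\epsilon\{\epsilon+D(\epsilon)/n\}$, where $D$ is the fat-shattering dimension, and the same conclusion holds in binary regression. These results follow from an oracle inequality for bounded convex classes. It allows approximate optimization, a single random quadrature node per pattern, and dependence within patterns under an exponential moment condition. Two examples show that optimality can fail at a fixed design, or when the class is shifted away from zero.

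## 1 Introduction

The intensity of a point pattern is often close to zero for some locations and experimental conditions. A neuron, for instance, may be almost silent when a stimulus misses its receptive field. Vanishing intensities are usually treated as an obstacle in the analysis of maximum likelihood. We show that once they are admitted, maximum likelihood is optimal in the worst case over every bounded norm ball, however large.

Yara and Terada (2026) prove a Hellinger oracle inequality for covariate-driven Poisson processes whose candidate intensities may vanish. They deduce nearly minimax rates for networks of suitably chosen size. As in Wong and Shen (1995) and van de Geer (2000), their bound involves a bracketing entropy integral, which is too large for rich classes. For a whole $\beta$-Hölder ball in dimension $d>\beta$, inserting the Hellinger entropy $u^{-2d/\beta}$ gives $n^{-\beta/(2d)}$, whereas the minimax rate is $n^{-\beta/(\beta+d)}$.

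Such gaps need not be artifacts of the proof. Minimum contrast estimators can be suboptimal, even on convex classes (Birgé and Massart, 1993; Chatterjee, 2014). General minimax results therefore use tests or aggregation in place of maximum likelihood (Sart, 2015; Bilodeau et al., 2023). Optimality beyond the entropy integral is known for particular structures, such as set-structured classes and log-concave densities (Han, 2021; Kur et al., 2019).

Several earlier results are close to ours. Small values are known to slow down Hellinger rates (Birgé, 1986). Upper brackets and sup-norm covers give bounds under logarithmic loss at a single scale (Zhang, 2006; Bilodeau et al., 2020). These yield the right exponent for Hölder balls, but for general classes the passage from shattering to covering costs logarithmic factors (Alon et al., 1997). Baraud and Birgé (2018) show that maximum likelihood over a convex density model is robust to misspecification in Hellinger distance.

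We prove an oracle inequality for bounded convex classes that involves only the shattering dimension at one scale. For symmetric classes it matches a minimax lower bound up to a constant, in the worst case over designs. For convex classes it also controls optimization and integration errors, which Yara and Terada (2026) leave open. The proof uses neither covering numbers nor chaining. We bound the likelihood ratio by a generating function of the volumes of the class on finite sets, and we localize by slicing the class at points selected through the same function.

## 2 Model and maximum likelihood estimation

### 2.1 Point patterns with covariates

Let $\mathcal W=A\times\mathcal Z$ be a product of standard Borel spaces. A *design* is a probability measure $\mu(dx,dz)=\nu_z(dx)P_Z(dz)$ on $\mathcal W$. In the Poisson model, the pairs $(Z_i,X_i)$, $i=1,\dots,n$, are independent, with

$$Z_i\sim P_Z,\qquad X_i\mid Z_i=z\sim \mathrm{PP}\{S_0(x\mid z)\,\nu_z(dx)\}.\tag{1}$$

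The model of Yara and Terada (2026) is the case $\nu_z=\nu$, after normalization. We regard $X_i$ as the counting measure of the events $(x_{ij},Z_i)\in\mathcal W$ and put $N_i=X_i(\mathcal W)$. For any measure $m$, we write $m(h)=\int h\,dm$.

The oracle inequality uses less than (1). It requires that $\mu(S_0)<\infty$ and that, for some $\kappa>0$ and all measurable $h\ge0$,

$$\mathbb E X_i(h)=\mu(S_0h),\qquad \mathbb E\{e^{N_i/\kappa}X_i(h)\}\le 8\mu(S_0h).\tag{2}$$

Under (1) with $S_0\le F$, condition (2) holds with $\kappa=1+F$. Indeed, the Mecke formula (Last and Penrose, 2017) gives a factor of at most $\exp\{1/\kappa+F(e^{1/\kappa}-1)\}\le e^2$. The same calculation covers Cox processes with random intensity bounded by $F$. Condition (2) also holds under arbitrary dependence between events if $N_i\le\kappa$, as for spike trains with a refractory period.

### 2.2 The estimator

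Throughout, $\mathcal B$ is a convex class of measurable functions $f:\mathcal W\to[-F,F]$. We assume that it is pointwise separable: it has a countable subset from which every member can be obtained as the pointwise limit of a sequence. We call $\mathcal B$ a *norm ball* if also $\mathcal B=-\mathcal B$. The intensities in $\mathcal B$ form the class

$$\mathcal F_\mu=\{f\in\mathcal B: f\ge0\ \ \mu\text{-a.e.}\}.$$

Integrals are computed with random probability measures $Q_i$ on $\mathcal W$. We require that the pairs $(X_i,Q_i)$ be independent and identically distributed, and that $\mathbb EQ_i=\mu$. *Exact integration* is the choice $Q_i=\nu_{Z_i}\otimes\delta_{Z_i}$. The *one-node rule* is $Q_i=\delta_{(\xi_i,Z_i)}$, where $\xi_i\sim\nu_{Z_i}$ is independent of $X_i$ given $Z_i$.

Write $f_\pm=(\pm f)\vee0$ and $\log0=-\infty$, and define

$$\ell_n(f)=\frac1n\sum_{i=1}^n\{-X_i(\log f_+)+Q_i(f)\},\qquad \mathcal B_n=\{f\in\mathcal B: Q_i(f_-)=0\text{ for all }i\}.$$

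Given a tolerance $\Delta_n\ge0$, we consider any measurable estimator satisfying

$$\widehat f_n\in\mathcal B_n,\qquad \ell_n(\widehat f_n)\le\inf_{\mathcal B_n}\ell_n+\Delta_n,\qquad \widehat S_n=(\widehat f_n)_+.\tag{3}$$

Thus nonnegativity is imposed where the likelihood is evaluated, and $P_Z$ need not be known. There is no sieve and no penalty.

### 2.3 Hellinger loss and shattering

The loss is

$$\widetilde H^2(S_1,S_2)=\tfrac12\,\mu\{(\sqrt{S_1}-\sqrt{S_2})^2\}.$$

For $K\subset\mathcal B$ and $\mathbf w\in\mathcal W^k$, put $f(\mathbf w)=(f(w_1),\dots,f(w_k))$ and $K(\mathbf w)=\{f(\mathbf w):f\in K\}$. Let $D(\epsilon)$ be the supremum of the integers $k\ge0$ for which some $\mathcal B(\mathbf w)$ contains a translate of $[0,\epsilon]^k$. Since $\mathcal B$ is convex, this is its fat-shattering dimension at margin $\epsilon/2$. Define

$$r_n=\inf_{\epsilon>0}\Big\{\epsilon+\frac{D(\epsilon)}n\Big\}.$$

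The letters $C$ and $c$ denote positive universal constants.

## 3 An oracle inequality for convex classes

**Theorem 1 (Oracle inequality).** *Let $\mathcal B$ and $Q_i$ be as in Section 2.2, and suppose that (2) holds with $\kappa\ge F$. Let $S^*\in\mathcal F_\mu$ be positive $\mu$-almost everywhere on $\{S_0>0\}$. For all $\epsilon,y>0$, with probability at least $1-3e^{-y}$,*

$$\widetilde H^2(\widehat S_n,S_0)\le C\Big\{\widetilde H^2(S^*,S_0)+\Delta_n+\epsilon+\kappa\,\frac{D(\epsilon)+y}{n}\Big\}.$$

*Consequently, $\mathbb E\widetilde H^2(\widehat S_n,S_0)$ satisfies the same bound with $y=1$.*

Yara and Terada (2026) require $S_0/S^*$ to be bounded, and their constants depend on the bound. Here the ratio only has to be finite. If $\mu(\mathcal W_0)=1$, we may restrict everything to $\mathcal W_0$, so $D(\epsilon)$ may be computed on $\mathcal W_0$ without changing the estimator.

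The rest of this section proves Theorem 1. Fix $\epsilon$ with $D=D(\epsilon)<\infty$. Dividing $X_i$, $S_0$, $\mathcal B$, $\epsilon$ and $\Delta_n$ by $\kappa$ divides the loss by $\kappa$. It does the same to $\ell_n$, up to a term not involving $f$. We therefore assume that $\kappa=1$ and $|f|\le1$ on $\mathcal B$. The atoms of $X_i$ then need not have unit mass.

### 3.1 Volumes of coordinate projections

For a compact convex $M\subset\mathbb R^k$ and $J\subset[k]=\{1,\dots,k\}$, let $M_J$ be the projection of $M$ on $\mathbb R^J$ and $|M_J|$ its volume. We set $|M_\emptyset|=1$ if $M$ is nonempty, and $|M_\emptyset|=0$ otherwise.

Call $K\subset\mathcal B$ a *body* if it is a nonempty compact convex subset of a finite-dimensional space of functions. Volumes and suprema over bodies are measurable. For a body $K$, define

$$V_k(K)=\int|K(\mathbf w)|\,d\mu^k(\mathbf w),\qquad \mathcal V_K(\tau)=\sum_{k\ge0}\frac{\tau^k}{k!}V_k(K).$$

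Then $1\le\mathcal V_K(\tau)\le e^{2\tau}$, and $\mathcal V_K\equiv1$ if $K$ is a singleton.

The first lemma rests on a volumetric form of the Sauer–Shelah–Pajor inequality; compare Vershynin (2005).

**Lemma 1 (Growth of the volume function).** *For every body $K$, every $\tau>0$ and every $\lambda\ge1$,*

$$\mathcal V_K(\lambda\tau)\le\lambda^De^{\lambda\tau\epsilon}\,\mathcal V_K(\tau).$$

*Proof.* A line parallel to the coordinate vector $e_j$ meets a compact convex set $M\subset\mathbb R^k$ in an interval. Hence

$$|M|\le|M\cap(M-\epsilon e_j)|+\epsilon\,|M_{[k]\setminus\{j\}}|.$$

Apply this with $j=1$, then with $j=2$ to both resulting sets, and continue up to $j=k$. Index each final set by the set $J$ of coordinates at which an intersection was taken. Its coefficient is $\epsilon^{k-\#J}$, and each of its points $\mathbf a$ satisfies $\mathbf a+\{0,\epsilon\}^J\subset M_J$. It is therefore a subset of $M_J$, and it is empty unless $M_J$ contains a cube of side $\epsilon$.

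Taking $M=K(\mathbf w)$ and integrating gives

$$V_k(K)\le\sum_{j\le k\wedge D}\binom kj\epsilon^{k-j}V_j(K).$$

Thus $\mathcal V_K(\lambda\tau)\le e^{\lambda\tau\epsilon}\sum_{j\le D}(\lambda\tau)^jV_j(K)/j!$, which implies the claim. ∎

The next lemma bounds the Shtarkov sum of a Bernoulli model with a convex parameter set. Grünwald and Mehta (2019) relate Shtarkov sums to statistical risk, and Mourtada (2023) expresses the Gaussian analogue through intrinsic volumes. Sums of volumes of coordinate projections are the $\ell_1$-intrinsic volumes of Leinster (2012).

**Lemma 2 (Bernoulli likelihoods).** *Let $M\subset\mathbb R^k$ be nonempty, compact and convex. Let $p_j:\mathbb R\to[0,1]$ be $l_j$-Lipschitz, with finitely many intervals of monotonicity. Write $p_{j,1}=p_j$ and $p_{j,0}=1-p_j$. Then*

$$\sum_{\omega\in\{0,1\}^k}\ \sup_{\mathbf u\in M}\prod_{j=1}^kp_{j,\omega_j}(u_j)\le\sum_{J\subset[k]}|M_J|\prod_{j\in J}l_j.$$

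*Proof.* For $\omega\in\{0,1\}$ and $0<r\le1$, the set $\{p_{j,\omega}\ge r\}$ has finitely many components, each a closed interval. Define a measure $m_j$ on intervals by counting these components, integrating over $r$, and summing over $\omega$. Since $p_{j,\omega}(u)=\int_0^11\{p_{j,\omega}(u)\ge r\}\,dr$, the left side of the claim is at most

$$I(M)=\int1\{M\cap(R_1\times\dots\times R_k)\ne\emptyset\}\,dm_1(R_1)\cdots dm_k(R_k).$$

A component that meets $[a,a']$ either contains $a$ or has its left endpoint in $(a,a']$. Components of the first kind have total mass one. The mass of those of the second kind is the sum of the positive variations of $p_j$ and $1-p_j$ on $[a,a']$. Therefore

$$m_j\{R:R\cap[a,a']\ne\emptyset\}\le1+l_j(a'-a).$$

For fixed $R_1,\dots,R_{k-1}$, the set $\{u_k:\mathbf u\in M,\ u_j\in R_j\text{ for }j<k\}$ is a compact interval or is empty. Integrating first over $R_k$ gives

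$$I(M)\le I(M_{[k-1]})+l_k\int I(M^a)\,da,\qquad M^a=\{\mathbf u':(\mathbf u',a)\in M\}.$$

The result follows by induction on $k$, because $\int|(M^a)_J|\,da=|M_{J\cup\{k\}}|$. ∎

### 3.2 A basic inequality and an exponential bound

Write $s=S^*$ and $b=\widetilde H^2(s,S_0)$. After deleting a $\mu$-null set, $0\le s\le1$ everywhere. Put $G=\{S_0<4s\}$. Outside $G$ we have $\sqrt{S_0}-\sqrt s\ge\max(\sqrt{S_0}/2,\sqrt s)$, so

$$\mu(S_01_{G^c})\le8b,\qquad \mu\{(\sqrt{S_01_G}-\sqrt s)^2\}\le2b.\tag{4}$$

With $0/0=0$, define the following functions, which depend on $w$ through $s=s(w)$:

$$\psi(u)=\frac{u-s}{|u|+s},\qquad g(u)=\frac{s-(|u|\wedge1)}2,\qquad \rho(u)=\frac{(u-s)^2}{|u|+s},\qquad \Phi(v)=\frac{v^2}{|v|+2s}.$$

We have $|\psi|\le1$. On $G$, the function $\psi$ is nondecreasing, $(2/s)$-Lipschitz, and concave on $[0,\infty)$. The function $\Phi$ is even and convex, and $\Phi(\lambda v)\ge\lambda^2\Phi(v)$ for $0\le\lambda\le1$. For $|u|\le1$, direct calculation gives

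$$s\psi+g=-\frac\rho2,\qquad \max\{s\psi^2,\ 2g^2,\ u_-,\ (\sqrt{u_+}-\sqrt s)^2\}\le\rho,\qquad \Phi(u-s)\le\rho\le3\Phi(u-s).\tag{5}$$

Set

$$\delta(f)=\mu\{\Phi(f-s)\},\qquad T(f)=\sum_{i=1}^n\big[X_i\{1_G\psi(f)\}+Q_i\{g(f)\}\big].$$

Almost surely $s\in\mathcal B_n$ and $\ell_n(s)<\infty$. Hence $\widehat f_n$ is positive at every event. Comparing $\widehat f_n$ with $(\widehat f_n+s)/2\in\mathcal B_n$, as is usual for convex models (van de Geer, 2000), gives

$$-n\Delta_n\le\sum_i\big[X_i\{\log(1+\psi(\widehat f_n))\}+Q_i\{g(\widehat f_n)\}\big]\le T(\widehat f_n)+\sum_iX_i(G^c).\tag{6}$$

By (5), $\mathbb ET(f)=n\mu\{-\rho(f)/2+(S_01_G-s)\psi(f)\}$. With $a=\sqrt{S_01_G}-\sqrt s$,

$$|(S_01_G-s)\psi|\le2\sqrt s\,|a\psi|+a^2\le\rho/4+5a^2.$$

It follows from (4) and (5) that

$$-\tfrac94n\delta(f)-10nb\le\mathbb ET(f)\le-\tfrac14n\delta(f)+10nb.\tag{7}$$

**Lemma 3 (Exponential bound).** *For every body $K$ and $|\theta|\le1/8$,*

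$$\mathbb E\sup_{f\in K}\exp\big[\theta\{T(f)-\mathbb ET(f)\}-400\,\theta^2n\delta(f)\big]\le\mathcal V_K(17n).$$

*The same holds with $f_+$ in place of $f$ in the exponent.*

*Proof.* We first replace each observation by a single marked point. Put $X'=1_GX_1$ and $N'=X'(\mathcal W)$, and toss a fair coin.

- On heads, draw $W$ from $X'/N'$ and let $\chi=2N'\psi_W$. If $N'=0$, let $\chi=0$ and let $W$ be arbitrary.
- On tails, draw $W$ from $Q_1$ and let $\chi=2g_W$.

Given $(X_1,Q_1)$, the mean of $\chi(f(W))$ is the first summand of $T(f)$. Repeating this independently for each observation produces marked points $O_i=(W_i,\chi_i)$.

Extend each $O_i$ to an i.i.d. sequence using fresh randomness, and retain an independent Poisson$(1)$ number of its initial terms. The retained points form a Poisson process $\Pi$ whose mean measure $\Lambda$ is $n$ times the law of $O_1$. Each $O_i$ is retained with probability $q=1-e^{-1}>1/2$. With $\phi=\theta\chi/q$ and $\phi_f=\phi(f(W))$, we obtain

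$$\mathbb E\{\Pi(\phi_f)-\Lambda(\phi_f)\mid\text{data}\}=\theta\{T(f)-\mathbb ET(f)\}.\tag{8}$$

On heads, $|\phi|\le4|\theta|N'|\psi_W|\le N'/2$, and $e^\phi$ is Lipschitz with constant $l=N'e^{N'/2}/s(W)$, where $l=0$ if $N'=0$. On tails, $|\phi|\le4|\theta||g_W|\le1/4$, and we may take $l=1$. Condition (2) gives $\mathbb E\{e^{N_1}X'(h)\}\le32\mu(sh)$ for $h\ge0$. Using $e^x-1-x\le x^2e^{|x|}/2$, $xe^{x/2}\le e^x$ and (5), we find

$$\Lambda(e^{\phi_f}-1-\phi_f)\le4n\theta^2\mu\{32s\psi(f)^2+2g(f)^2\}\le400\,\theta^2n\delta(f),\tag{9}$$

$$\Lambda\{l\,h(W)\}\le\tfrac n2(32+1)\mu(h)\le17n\,\mu(h).\tag{10}$$

By (8), (9) and the conditional Jensen inequality, it suffices to prove that

$$\mathbb E\sup_{f\in K}\exp\{\Pi(\phi_f)-\Lambda(e^{\phi_f}-1)\}\le\mathcal V_K(17n).\tag{11}$$

Fix $p\in(0,1)$ and put $r_f=e^{\phi_f}\wedge p^{-1}$. Let $\Pi'$ be an independent Poisson process with mean measure $(p^{-1}-1)\Lambda$, and set

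$$Y_f=\prod_{\Pi}r_f\ \prod_{\Pi'}\frac{1-pr_f}{1-p}.$$

Given $\Pi+\Pi'$, its points belong to $\Pi$ independently with probability $p$. Lemma 2, applied to the functions $pe^\phi\wedge1$, gives

$$\mathbb E\Big(\sup_{f\in K}Y_f\ \Big|\ \Pi+\Pi'\Big)\le\sum_J|K(\mathbf W_J)|\prod_{j\in J}pl_j,$$

where $J$ ranges over subsets of the points and $\mathbf W_J$ lists their locations. The superposition has mean measure $\Lambda/p$. By the multivariate Mecke formula and (10), the right side has expectation at most $\mathcal V_K(17n)$.

On the other hand,

$$\mathbb E(Y_f\mid\Pi)=e^{-\Lambda(r_f-1)}\prod_\Pi r_f\ \ge\ e^{-\Lambda(e^{\phi_f}-1)}\prod_\Pi r_f.$$

Take the supremum over $f$ and then expectations. Letting $p\downarrow0$ proves (11) by monotone convergence.

Composition with $u\mapsto u_+$ preserves the Lipschitz bounds and piecewise monotonicity, which gives the last assertion. ∎

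Fix $\gamma=1/3200$. Combining Lemma 3 with (7), first for a general body and then for a singleton, yields

$$\mathbb E\sup_{f\in K}e^{\gamma\{T(f)+n\delta(f)/8\}}\le e^{nb}\,\mathcal V_K(17n),\tag{12}$$

$$\mathbb Ee^{-\theta T(f)}\le e^{3\theta n\delta(f)+nb},\qquad0\le\theta\le\gamma.\tag{13}$$

In addition, $e^x\le1+xe^x$ and (2) imply

$$\mathbb E\exp\Big\{\sum_iX_i(h)\Big\}\le\exp\{8n\mu(S_0h)\},\qquad0\le h\le1.\tag{14}$$

### 3.3 Localization by slicing

A direct application of (12) would lose a logarithmic factor. The next lemma replaces $\mathcal V_K$ by a ratio of two of its values, which Lemma 1 controls. Contracting a convex set toward one of its points is a device familiar from universal portfolios (Blum and Kalai, 1999).

**Lemma 4 (Localization).** *For $t>0$, let $E_t$ be the event that some $f\in\mathcal B$ is positive at all events and satisfies $n\delta(f)>t$ and $T(f)>-t/100$. Then*

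$$\mathbb P(E_t)\le2\exp\{C(D+n\epsilon)+nb-ct\}.$$

*Proof.* The inequalities defining $E_t$ are strict. By dominated convergence, it suffices to consider $f$ in the countable subset $\{f_1,f_2,\dots\}$ of $\mathcal B$. Taking an increasing union of events, we may assume that $\mathcal B=\operatorname{conv}(s,f_1,\dots,f_m)$. Then $K=\{f\in\mathcal B:n\delta(f)\le t\}$ is a body. Put

$$\eta=10^{-5},\qquad\tau=17n,\qquad\lambda=1+1/\eta,\qquad\Theta=\lambda^De^{\lambda\tau\epsilon}.$$

*Step 1: choice of the slices.* For $\mathbf u\in K(\mathbf w)$, let $K_{\mathbf w,\mathbf u}=\{f\in K:f(\mathbf w)=\mathbf u\}$, which is again a body. Fubini's theorem gives

$$\int_{K(\mathbf w)}|K_{\mathbf w,\mathbf u}(\mathbf w')|\,d\mathbf u=|K(\mathbf w,\mathbf w')|.$$

By the binomial theorem and Lemma 1,

$$\sum_{k\ge0}\frac{\tau^k}{k!}\int\eta^{-k}\int_{K(\mathbf w)}\mathcal V_{K_{\mathbf w,\mathbf u}}(\tau)\,d\mathbf u\,d\mu^k(\mathbf w)=\mathcal V_K(\lambda\tau)\le\Theta\sum_{k\ge0}\frac{\tau^k}{k!}\int|K(\mathbf w)|\,d\mu^k(\mathbf w).$$

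Hence there are nonrandom $k\ge0$ and $\mathbf w\in\mathcal W^k$ such that $|K(\mathbf w)|>0$ and

$$\eta^{-k}\int\mathcal V_{K_{\mathbf w,\mathbf u}}(\tau)\,d\pi(\mathbf u)\le\Theta,$$

where $\pi$ is the uniform distribution on $K(\mathbf w)$. If $k=0$, then $\pi$ is a point mass and the only slice is $K$. Define

$$\Sigma=\eta^{-k}\int\sup_{f\in K_{\mathbf w,\mathbf u}}e^{\gamma\{T(f)+n\delta(f)/8\}}\,d\pi(\mathbf u).$$

By (12), $\mathbb E\Sigma\le\Theta e^{nb}$.

*Step 2: contraction.* Choose a nonrandom $U_{\mathbf u}\in K_{\mathbf w,\mathbf u}$ measurably in $\mathbf u$. For example, take the element of least norm for a Euclidean structure on the span of $\mathcal B$.

Suppose that $E_t$ occurs. The functional $T$ is concave on the members of $\mathcal B$ that are nonnegative at the events, and $T(s)=0$. Moving toward $s$, we obtain $f\in K$ that is nonnegative at the events and satisfies $n\delta(f)=t$ and $T(f)\ge-t/100$. Put

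$$f_{\mathbf u}=(1-\eta)f+\eta U_{\mathbf u}.$$

This function lies in the slice indexed by $(1-\eta)f(\mathbf w)+\eta\mathbf u$. The map from $\mathbf u$ to that index sends $K(\mathbf w)$ into itself and has Jacobian $\eta^k$. A change of variables and Jensen's inequality give

$$\log\Sigma\ge\gamma\int\{T(f_{\mathbf u})+n\delta(f_{\mathbf u})/8\}\,d\pi(\mathbf u).\tag{15}$$

The function $(1-\eta)(f-s)/2$ equals $(f_{\mathbf u}-s)/2+\eta(s-U_{\mathbf u})/2$. The properties of $\Phi$ therefore imply

$$n\delta(f_{\mathbf u})\ge\tfrac12(1-\eta)^2t-\eta t\ge t/4.$$

On $G$, the function $u\mapsto\psi(u)-2u_-/s$ is concave on $\mathbb R$, and $|\psi|\le1$. Thus, for $u\ge0$ and any $v$,

$$\psi((1-\eta)u+\eta v)\ge(1-\eta)\psi(u)+\eta\psi(v)-2\min(1,\eta v_-/s).$$

Set $h_{\mathbf u}=1_G\min\{1,\eta(U_{\mathbf u})_-/s\}$ and

$$\Xi=\int\Big\{-\eta T(U_{\mathbf u})+2\sum_iX_i(h_{\mathbf u})\Big\}\,d\pi(\mathbf u).$$

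Since $g$ is concave on $[-1,1]$, we have $\int T(f_{\mathbf u})\,d\pi\ge-t/100-\Xi$. By (15), the event $E_t$ implies

$$\log\Sigma+\gamma\Xi\ge\gamma\Big(\frac1{32}-\frac1{100}\Big)t\ge\frac{\gamma t}{50}.\tag{16}$$

*Step 3: probability bound.* Neither $\Sigma$ nor $\Xi$ depends on $f$. By (5),

$$n\mu(S_0h_{\mathbf u})\le4\eta n\,\mu\{(U_{\mathbf u})_-\}\le12\eta t.$$

Apply Jensen's inequality over $\pi$ and then the Cauchy–Schwarz inequality. Using (13) with $\theta=2\gamma\eta$ and (14) with $h=4\gamma h_{\mathbf u}$, we obtain

$$\mathbb Ee^{\gamma\Xi}\le\exp(3\gamma\eta t+nb+192\gamma\eta t)\le\exp(\gamma t/500+nb).$$

By (16), on $E_t$ either $\log\Sigma\ge\gamma t/100$ or $\Xi\ge t/100$. Markov's inequality gives $\mathbb P(E_t)\le2\Theta\exp(nb-\gamma t/200)$. ∎

*Proof of Theorem 1.* By (4) and (14), $\sum_iX_i(G^c)\le64nb+y$ with probability at least $1-e^{-y}$. Take

$$t=C(n\Delta_n+nb+D+n\epsilon+y)$$

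with $C$ sufficiently large. On this event, (6) gives $T(\widehat f_n)>-t/100$. Lemma 4 gives $\mathbb P(E_t)\le2e^{-y}$. Hence $n\delta(\widehat f_n)\le t$ with probability at least $1-3e^{-y}$.

The triangle inequality and (5) give $\widetilde H^2(\widehat S_n,S_0)\le2b+3\delta(\widehat f_n)$. Undoing the scaling proves the probability bound, and integrating over $y$ proves the bound in expectation. ∎

## 4 Minimax optimality and convergence rates

### 4.1 Norm balls of Poisson intensities

**Theorem 2 (Optimality of maximum likelihood).** *Consider the Poisson model (1), and let $\mathcal B$ be any norm ball bounded by $F$. Let $\widehat S_n$ satisfy (3) with $\Delta_n\le r_n$, using exact integration or the one-node rule. For every $n\ge1$,*

$$\frac{r_n}{64}\le\sup_\mu\inf_{\widetilde S}\sup_{S_0\in\mathcal F_\mu}\mathbb E\widetilde H^2(\widetilde S,S_0)\le\sup_\mu\sup_{S_0\in\mathcal F_\mu}\mathbb E\widetilde H^2(\widehat S_n,S_0)\le C(1+F)\,r_n.$$

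*Here $\mu$ ranges over all designs, and the infimum is over all estimators, which may depend on $\mu$. Without covariates and with exact integration, the factor $1+F$ can be omitted.*

*Proof.* If $r_n\ge1/n$, the upper bound is Theorem 1 with $S^*=S_0$ and $\kappa=1+F$. If $r_n<1/n$, the infimum defining $r_n$ is approached by values of $\epsilon$ with $D(\epsilon)=0$. By symmetry, $|f|\le r_n/2$ on $\mathcal B$, and the loss is at most $r_n$.

Without covariates, split each pattern at random into $m=\lceil1+F\rceil$ independent Poisson patterns with intensity $S_0/m$. Apply the preceding bound to the class $\mathcal B/m$ with $nm$ patterns. The loss, the rate and the criterion are all divided by $m$, the last up to an additive constant. This removes the factor $1+F$.

For the lower bound we use Assouad's argument. Assume that $r_n>0$, and put $\epsilon=r_n/2$ and $k=\lceil n\epsilon\rceil$. The definition of $r_n$ gives $D(\epsilon)\ge k$. By convexity and symmetry, there are distinct points $w_1,\dots,w_k$ with

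$$[-\epsilon/2,\epsilon/2]^k\subset\mathcal B(\mathbf w).$$

Let $\mu$ be uniform on these points. For $\omega\in\{0,1\}^k$, choose $S_\omega\in\mathcal F_\mu$ with $S_\omega(w_j)=\omega_j\epsilon/2$.

Changing $\omega_j$ from one to zero amounts to deleting the events at $w_j$. Their expected number is $n\epsilon/(2k)\le1/2$, so the two sample distributions are at total variation distance at most $1/2$. For any estimate, the contributions of $w_j$ to the two losses sum to at least $\epsilon/(8k)$. The risk averaged over $\omega$ is therefore at least

$$k\cdot\frac12\cdot\frac12\cdot\frac{\epsilon}{8k}=\frac{r_n}{64}.\qquad∎$$

The lower bound explains the result. Fitting noise at amplitude $\epsilon$ can cost the estimator a loss of order $\epsilon$. Away from zero, an unresolved perturbation of that amplitude costs other estimators only $\epsilon^2$. A norm ball contains the same perturbations at zero, where they cost every estimator $\epsilon$.

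### 4.2 Binary regression and ReLU outputs

**Corollary 1 (Binary regression).** *Let $\mathcal B$ be a norm ball of functions on $\mathcal Z$, bounded by one. Observe $n$ independent copies of $(Z,Y)$, with $Y\in\{0,1\}$. Let $\widehat p$ minimize the average cross-entropy, up to $r_n$, among the $p\in\mathcal B$ that are nonnegative at $Z_1,\dots,Z_n$. Consider all distributions whose regression function belongs to $\mathcal B$, under squared Hellinger loss averaged over $Z$. Then the minimax risk and the maximal risk of $\widehat p_+$ both lie between $r_n/64$ and $Cr_n$.*

*Proof.* Take $A=\{0,1\}$ with the uniform reference measure, and let $X_i=\delta_{(Y_i,Z_i)}$. Associate with $p$ the function given by $S(1\mid z)=2p(z)$ and $S(0\mid z)=2-2p(z)$. These functions form a convex class bounded by four, whose dimension at scale $2\epsilon$ is at most $D(\epsilon)$. Condition (2) holds with $\kappa=4$, and $\ell_n$ is the cross-entropy up to a constant.

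Apply Theorem 1. Truncating the estimate at two, which corresponds to using $\widehat p_+$, does not increase the loss. The case $r_n<1/n$ and the lower bound are treated as in Theorem 2, with labels equal to one in place of events. ∎

A ReLU output gives the model $\{f_+:f\in\mathcal B\}$. It does not depend on the design, but it need not be convex. For this model we obtain optimality up to one logarithm.

**Corollary 2 (ReLU output).** *In the setting of Theorem 2, let $S_0=(f_0)_+$ with $f_0\in\mathcal B$. Let $\widehat f$ minimize $\ell_n(f_+)$ over $\mathcal B$, up to $\Delta_n\le r_n$. For every design,*

$$\mathbb E\widetilde H^2(\widehat f_+,S_0)\le C(1+F)\,r_n\log(en).$$

*The minimax risk for this model, maximized over designs, is at least $r_n/64$.*

*Proof.* Rescale as in Section 3 and take $s=S_0$, so that $b=0$. Neither (7) nor Lemma 3 uses $s\in\mathcal B$. The positive part of $(\widehat f+f_0)/2$ is at most $(\widehat f_++s)/2$, with equality at the events. As in (6), this gives $T(\widehat f_+)\ge-n\Delta_n$.

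Lemma 1 with $\tau=1$ gives $\mathcal V_K(17n)\le(17n)^De^{17n\epsilon+2}$ for every body. By pointwise separability and monotone convergence, the version of (12) for $f_+$ holds over all of $\mathcal B$ with this bound. Jensen's inequality yields

$$\mathbb E\,\delta(\widehat f_+)\le C\{\Delta_n+\epsilon+(D+1)\log(en)/n\}.$$

The rest is as in Theorem 2. ∎

### 4.3 Smooth intensities on a set of unknown dimension

**Corollary 3 (Hölder balls).** *Let $\mathcal B$ be the ball of radius $R$ in $C^\beta([0,1]^d)$, with $\beta>0$. Suppose that $\mu$ is carried by a set $\mathcal W_0$ that can be covered by $C_0h^{-k}$ balls of radius $h$, for every $h\le1$. In the Poisson model, if $\Delta_n\le1/n$, then*

$$\sup_{S_0\in\mathcal F_\mu}\mathbb E\widetilde H^2(\widehat S_n,S_0)\le C'\,n^{-\beta/(\beta+k)},$$

*where $C'$ depends only on $\beta,d,k,R$ and $C_0$.*

*Proof.* Let $\epsilon\le1$. By Taylor's theorem, there is a space of piecewise polynomials on $\mathcal W_0$, of dimension $m\le C'\epsilon^{-k/\beta}$, that approximates each $f\in\mathcal B$ uniformly within $\epsilon/3$. On any $m+1$ points, some vector of unit $\ell_1$ norm annihilates this space. The range of the corresponding linear functional has length at most $2\epsilon/3$ on $\mathcal B(\mathbf w)$, but length $\epsilon$ on a cube of side $\epsilon$. Hence $D(\epsilon)\le m$ on $\mathcal W_0$. Apply Theorem 1 with $\epsilon=n^{-\beta/(\beta+k)}$. ∎

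For Lebesgue measure on the cube, this rate is optimal without maximizing over designs. To see this, replace the atoms in the proof of Theorem 2 by disjoint bumps of width $h\asymp n^{-1/(\beta+d)}$ and height a small multiple of $h^\beta$. Compare Theorem 3 of Yara and Terada (2026).

For the product of a compact smooth manifold and a covariate cube, Corollary 3 gives the rate of their Theorem 4 with $\alpha=0$, without the factor $\log^3n$. The estimator does not use the intrinsic dimension. With the one-node rule, it uses the manifold and its reference measure only through one draw per pattern.

### 4.4 Deep networks of unrestricted width

On $[0,1]^d$, let $\mathcal N_0$ consist of the affine functions whose coefficients, including the intercept, have $\ell_1$ norm at most one. Define recursively

$$\mathcal N_{L+1}=\Big\{\sum_{j=1}^mc_j(f_j)_+:\ m\ge1,\ f_j\in\mathcal N_L,\ \sum_j|c_j|\le1\Big\}.$$

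The path-norm ball $R\mathcal N_L$ is convex, symmetric and bounded by $R$. By Theorem 2, maximum likelihood over it is minimax in the worst case over designs, within a factor $C(1+R)$. This factor is free of the depth and the input dimension, and the width is unrestricted.

The conclusion does not require knowing $r_n$, but an explicit bound is available. The Rademacher average of $R\mathcal N_L$ on any $m$ points is at most $CR\{(L+\log(d+1))/m\}^{1/2}$ (Golowich et al., 2018, Theorem 2). A cube of side $\epsilon$ has Rademacher average $\epsilon/2$. Hence

$$D(\epsilon)\le\frac{CR^2\{L+\log(d+1)\}}{\epsilon^2},\qquad r_n\le C\Big[\frac{R^2\{L+\log(d+1)\}}n\Big]^{1/3}.$$

## 5 Two examples

We show that both the supremum over designs and the position of the class at zero matter in Theorem 2. Take $A=[0,1]$, no covariates, and exact integration. Put $\bar N=n^{-1}\sum_iN_i$, so that

$$\mathbb E\{\sqrt{\bar N}-\sqrt{\mu(S_0)}\}^2\le1/n.$$

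Below, $v$ ranges over step functions, whose steps may be single points.

**Example 1 (A fixed design).** Let $\mu$ be Lebesgue measure, $\Delta_n=1/n$, and

$$\mathcal B=\{\theta+v:\ |\theta|\le1,\ |v|\le2,\ \mu(|v|)\le1/n\}.$$

Every $S_0\in\mathcal F_\mu$ is within $2/n$ of a constant in $L^1(\mu)$, namely its mean. The constant estimator $\bar N$ therefore has risk at most $C/n$.

Now take $S_0\equiv1$ and put $m=\mu(\widehat S_n)$. Since $\widehat f_n\le m+2+1/n$,

$$\ell_n(\widehat f_n)\ge m-\bar N\log(m+2+1/n).$$

The function equal to two at the events and zero elsewhere has criterion $-\bar N\log2$. On $\{\bar N\le3/2\}$, it follows that $m\le7/n$. The loss of maximum likelihood thus tends to $1/2$ in probability.

**Example 2 (A class shifted away from zero).** This example adapts an idea of Chatterjee (2014). For $n\ge16$, put $a=n^{-1/4}$ and consider the translated norm ball

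$$\{1+a\theta+(1-|\theta|)a^2v:\ |\theta|\le1,\ |v|\le1\}.$$

Its members are at least $1/2$ and are uniformly within $a^2$ of a constant. Hence $\bar N$ has risk at most $C/n$ under every design.

Take Lebesgue measure and $S_0\equiv1+a$, so that $\bar N=1+a+O_P(a^2)$. For fixed $\theta$, the criterion is minimized by $v=1$ at the events and $v=-1$ elsewhere. Its value is then

$$1+a\theta-(1-|\theta|)a^2-\bar N\log\{1+a\theta+(1-|\theta|)a^2\}=1-2a^2+a^2\Big(2|\theta|-\theta+\frac{\theta^2}2\Big)+O_P(a^3),$$

uniformly in $\theta$. Every exact minimizer therefore has $\theta=O_P(a)$, and its loss is $\{1/8+o_P(1)\}n^{-1/2}$. Maximum likelihood misses the minimax rate by a factor of order at least $\sqrt n$, even in the worst case over designs.

## 6 Discussion

For every bounded, pointwise separable norm ball, maximum likelihood attains the distribution-free minimax Hellinger risk, within a factor depending only on the uniform bound. In this setting, divergence of the entropy integral does not indicate a defect of the estimator. The underlying oracle inequality also shows that optimization error enters additively and that one random quadrature node per pattern suffices.

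The optimality concerns the worst case, which occurs at small intensities. We do not claim that the estimator attains the faster rates available under a small value bound condition. Convexity is used throughout, so the results do not cover compositional classes or networks of fixed width, and they give no running time for computing the estimator. It remains open whether the logarithm in Corollary 2 can be removed, and which fixed designs make maximum likelihood optimal for a given norm ball.
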